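# A Short Convergence Proof for Byzantine-Resilient Decentralized Sparse M-Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The SLBRN algorithm of [Li, 2024] estimates a sparse parameter over a network with Byzantine nodes, using gradient tracking, proximal steps and robust aggregation. This paper gives a short proof of its convergence theorem. Every nonfaulty node is compared with a single deterministic path, after which a counting inequality and one scalar recursion suffice. The only probabilistic input is the variance of a sample mean. The same proof covers Median and Trimmed mean aggregation, with weaker hypotheses and explicit constants. As in the original argument, the $O_p$ terms refer to a fixed number $T$ of proximal steps. An example shows that this is the only tenable reading: the theorem is false if its hidden constants are required to be uniform in $T$, or even subexponential in $T$.

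**Keywords:** Byzantine robustness, gradient tracking, coordinate-wise median, trimmed mean, proximal gradient method.

## 1 Introduction

In decentralized learning, each node holds a sample and exchanges messages with its neighbors. Since one faulty neighbor can move an average anywhere, robust methods use a median or a trimmed mean instead. The iterates then depend on the data nonlinearly, and also on an adversary who sees those data.

**Gradient tracking under Byzantine attacks.** The main theorem of [Li, 2024] bounds the error of SLBRN by a geometrically decaying term plus a statistical term of order $n^{-1/2}$, where $n$ is the local sample size. Its proof imports a uniform deviation bound from [Yin et al., 2018], which rests on a Berry–Esseen inequality and a covering argument. It then introduces an auxiliary tracker and runs two inductions over selected neighbors.

None of this is needed. If sampling errors are measured along the noiseless path of the algorithm, they are measured at nonrandom points, where the adversary has no influence.

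**Main results.**

(i) Theorem 1 proves the main theorem of [Li, 2024], on Median aggregation. Theorem 2 obtains its Trimmed mean companion from the same calculation.

(ii) Proposition 1 adds a nonrandom error radius that holds with high probability.

(iii) Theorem 3 gives an instance that satisfies all the assumptions and on which the error equals $1$ from iteration $O(\log n)$ onward. Thus the dependence of the constants on $T$ cannot be removed by any proof.

**Contributions.**

- The whole proof of (i) is contained in Appendices A and B.1. It uses no normal approximation, covering net, concentration inequality or lemma of [Li, 2024].
- Theorem 1 needs neither the skewness bound nor the lower bound on neighborhood sizes, and it saves a factor $p$ in the error.
- The scope of the original statement is made precise, including an index shift between its pseudocode and its proof.

**Organization.** Section 2 discusses earlier work. Section 3 gives the setting and the convergence theorems. Section 4 treats the role of $T$, and Section 5 concludes. Lemmas and proofs follow the references.

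**Notation.** The Euclidean norm is $\|\cdot\|$. For a random vector, $\mathrm{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$. Omitting the node subscript, as in $\theta^t$, denotes the family $(\theta_j^t)_j$.

## 2 Related work

### 2.1 Byzantine-robust centralized learning

The assumptions used here come from [Yin et al., 2018]. Their finer analysis yields a gain from the number of machines. The theorem of [Li, 2024] claims no such gain, because its bound contains a term of order $Dp/\sqrt n$.

Dimension-free mean-square bounds for the median and trimmed mean are due to [Allouah et al., 2023]; see also [Touat et al., 2026] for the median. Lemma 1 is a variant of these bounds with an arbitrary center, and it is proved here in full. Proposition 1 uses the standard median-of-means argument, as in [Minsker, 2015] and [Chen et al., 2017].

### 2.2 Byzantine-robust decentralized learning

The closest work is [Li, 2024], whose algorithm adapts that of [Sun et al., 2022]. I know of no shorter earlier proof of its theorem. The same problem is the subject of [Zhang & Wang, 2024], which I cite from memory and have not been able to consult. Comparing an interacting system with its limit by a Gronwall argument is a classical device, familiar from [Sznitman, 1991]. The point here is that this device and Lemma 1 together give the whole theorem.

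Several obstructions related to Theorem 3 are known. [Wu et al., 2023] show that medians can prevent consensus even without faulty nodes. [Dezhboro et al., 2026] observe that Byzantine perturbations accumulate in a gradient tracker. [Alghunaim et al., 2026] use a mixing eigenvalue near $-1$ to prove lower bounds for linear gradient tracking. Theorem 3 exploits a similar alternating mode, for the median and with identically distributed data.

## 3 Sparse Byzantine-robust M-estimation

### 3.1 Problem formulation

Fix an undirected graph on $m$ nodes and a set $\mathcal N$ of nonfaulty nodes. Let $\mathcal N_j$ be the neighborhood of $j$, including $j$, and put
$$m_j=|\mathcal N_j|,\qquad \mathcal H_j=\mathcal N_j\cap\mathcal N,\qquad \alpha_j=1-|\mathcal H_j|/m_j .$$
The other nodes are Byzantine. Their messages are arbitrary random vectors, which may depend on all the data and may differ between recipients.

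Each nonfaulty node $j$ holds $n$ observations $Z_{ij}$, and all observations are independent copies of $Z$. For a loss $f$, let
$$L_j(\theta)=\frac1n\sum_{i=1}^n f(\theta;Z_{ij}),\qquad F(\theta)=\mathbb Ef(\theta;Z).$$
The target $\theta^*$ minimizes $F$ over a compact convex set $\Theta\subset\mathbb R^p$ of diameter $D$.

Write $\mathcal A_j(x)$ for the aggregate of the $m_j$ vectors received by node $j$ when each $i\in\mathcal H_j$ sends $x_i$. Both rules act coordinate by coordinate. **Median** returns a median. **Trimmed mean** discards the $\beta_jm_j$ largest and the $\beta_jm_j$ smallest values and averages the rest.

### 3.2 SLBRN method

For $\lambda\ge0$ and $\gamma>0$, define the proximal map
$$P(y)=\arg\min_{\theta\in\Theta}\Big\{\lambda\|\theta\|_1+\frac\gamma2\|\theta-y\|^2\Big\}.$$
Algorithm 1 of [Li, 2024] starts from $\theta_j^0=\theta_j^{1/2}=\theta^0\in\Theta$ and $G_j^0=\nabla L_j(\theta^0)$. For $t\ge1$, each $j\in\mathcal N$ computes
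$$
\begin{aligned}
\theta_j^t&=\mathcal A_j(\theta^{t-1/2}), &\qquad g_j^t&=G_j^{t-1}+\nabla L_j(\theta_j^t)-\nabla L_j(\theta_j^{t-1}),\\
G_j^t&=\mathcal A_j(g^t), & \theta_j^{t+1/2}&=P(\theta_j^t-G_j^t/\gamma).
\end{aligned}\tag{1}
$$
Let $\widehat\theta_j^{\,T}$ denote the estimate after $T$ proximal steps. It may be taken before or after aggregation, that is, as either $\theta_j^{T+1/2}$ or $\theta_j^{T+1}$.

### 3.3 Convergence analysis

The assumptions are numbered as in [Li, 2024].

**Assumption 1.** On $\mathbb R^p$, each $\nabla f(\cdot;Z)$ is $L$-Lipschitz and its $k$-th coordinate is $L_k$-Lipschitz. The function $F$ is $L_F$-smooth and $\lambda_F$-strongly convex.

**Assumption 2.** $\nabla F(\theta^*)=0$.

**Assumption 3.** For $\theta\in\Theta$, we have $\mathrm{Var}(\nabla f(\theta;Z))\le V^2$, and each coordinate of $\nabla f(\theta;Z)$ has standardized third absolute central moment at most $S$.

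**Assumption 4.** For $\theta\in\Theta$, each centered coordinate $X$ of $\nabla f(\theta;Z)$ satisfies $\mathbb Ee^{sX}\le e^{v^2s^2/2}$ for $|s|<1/v$.

**Assumption 5.** With $\widehat L=(\sum_kL_k^2)^{1/2}$, there is $\delta>0$ such that, for all $j$,
$$\alpha_j+\varepsilon_j+0.4748\frac S{\sqrt n}\le\frac12-\delta,\qquad\text{where }\ \varepsilon_j=\sqrt{\frac{p\log(1+nm_j\widehat LD)}{m_j(1-\alpha_j)}}.$$

Throughout, $\gamma=L_F$ and $\lambda=C\sqrt{p/n}$ for a constant $C>0$. Put
$$r_0=\|\theta^0-\theta^*\|,\qquad \rho=\frac{L_F}{L_F+\lambda_F},\qquad q=1-\frac{\lambda_F}{L_F}<\rho,\qquad K=\frac{4+2L/L_F}{\delta}.$$

Theorem 1 of [Li, 2024] concerns Median aggregation under Assumptions 1, 2, 3 and 5. It states that, with probability at least $1-4p(1+nm\widehat LD)^{-p}$, the error at node $j$ after $T$ iterations is at most
$$\rho^Tr_0+2L_F^{-1}p\,(\Delta_j+\chi),\tag{2}$$
where
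$$\chi=O_p\Big(\frac{Dp}{\sqrt n}\Big),\qquad \Delta_j=O_p\bigg(C_\delta V\Big(\frac{\alpha_j+S}{\sqrt n}+\sqrt{\frac{p\log(nm_j\widehat LD)}{nm_j}}\Big)\bigg).\tag{3}$$
Here $C_\delta=\sqrt{2\pi}\exp(\Phi^{-1}(1-\delta)^2/2)$, and $\Phi$ is the standard normal distribution function.

I follow two conventions of the original proof. First, $T$ counts proximal steps. Second, $T$ is fixed in the $O_p$ notation, since each step of the original inductions absorbs new $O_p$ terms. Section 4 shows that the statement is false without either convention. The constants $\delta,L,L_F,\lambda_F,v,C,D$ are also fixed. The quantities $n,p,m,V$, the graph and the attack may all vary.

**Theorem 1 (Median aggregation).** *Suppose that Assumptions 1 and 2 and the variance bound in Assumption 3 hold, and that $\alpha_j\le\frac12-\delta$ for all $j\in\mathcal N$. For every $T\ge0$ and $j\in\mathcal N$, there is a random variable $R_j^T\ge0$ such that, with probability one,*
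$$\|\widehat\theta_j^{\,T}-\theta^*\|\le q^Tr_0+\frac{2Cp}{\lambda_F\sqrt n}+R_j^T,\qquad \big(\mathbb E(R_j^T)^2\big)^{1/2}\le\frac{K^TV}{L_F\sqrt{\delta n}}.\tag{4}$$
*In particular, the bound (2)–(3) holds, even without the factor $p$ in (2).*

**Theorem 2 (Trimmed mean aggregation).** *Suppose that Assumptions 1, 2 and 4 hold, and that $\alpha_j\le\beta_j\le\frac12-\delta$ for all $j\in\mathcal N$. Then (4) holds with $V=v\sqrt p$. In particular, with probability one,*
$$\|\widehat\theta_j^{\,T}-\theta^*\|\le\rho^Tr_0+2L_F^{-1}\chi,\qquad \chi=O_p(Dp/\sqrt n).\tag{5}$$

**Remark.** Both theorems are proved in Appendix B.1. The bound (5) implies Theorem 2 of [Li, 2024], whose right side has an additional nonnegative term. It also holds for Median whenever $V=O(p)$, so $\Delta_j$ may then be any nonnegative number. A starting point outside $\Theta$ is covered by replacing $V$ with $V+L\,\mathrm{dist}(\theta^0,\Theta)$.

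The next result is not needed for (2)–(3). It shows that the full Assumption 5 gives a nonrandom bound on the remainder.

**Proposition 1 (Nonrandom radius).** *Use Median aggregation under Assumptions 1, 2, 3 and 5, and fix $T\ge1$. Outside an event of probability at most $\sum_{j\in\mathcal N}(1+nm_j\widehat LD)^{-2p}$,*
$$\max_{j\in\mathcal N}R_j^T\le\frac{2\sqrt T\,(2K)^TV}{\delta L_F\sqrt n}.$$
*This failure probability is at most $(1+nm\widehat LD)^{-p}$ if $n\widehat LD\min_jm_j^2\ge2m^{1+1/p}$.*

## 4 The number of iterations

### 4.1 Counting the steps

The pseudocode in [Li, 2024] returns $\theta_j^T$, which has undergone only $T-1$ proximal steps. Theorems 1 and 2 apply to this vector with leading term $q^{T-1}r_0$. Hence (2) and (5) hold for $\theta_j^T$ itself whenever $q^{T-1}\le\rho^T$. This includes every $T\ge1+L_F/\lambda_F$, because with $\eta=\lambda_F/L_F$,
$$(q/\rho)^{T-1}=(1-\eta^2)^{T-1}\le e^{-\eta}\le\rho .$$

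When $q^{T-1}>\rho^T$, the bound for $\theta_j^T$ is false in general. This is immediate for $T=1$, since $\theta_j^1=\theta^0$. For other $T$, take a complete graph of $n$ nonfaulty nodes, the unit disk $\Theta$, the starting point $\theta^0=(1,0)$, and
$$f(\theta;Z)=\tfrac12(\theta-Z)^\top\mathrm{diag}(\lambda_F,L_F)(\theta-Z),\qquad Z\sim N(0,I_2).$$
As $n\to\infty$, the path in Lemma 2 satisfies $u^T\to q^{T-1}\theta^0$, and Appendix B.1 gives $\theta_j^T-u^T\to0$ in probability. The error therefore tends to $q^{T-1}$, while (2) tends to $\rho^T$.

### 4.2 The constants cannot be uniform

**Theorem 3 (Instability of Median aggregation).** *Let $n$ be even. Take the complete bipartite graph with $n$ nodes on each side and no Byzantine nodes. Let $p=1$, $\Theta=[0,2]$, $f(\theta;Z)=(\theta-Z)^2/2$ and $Z\sim N(1,1)$. For large $n$, Assumptions 1–5 hold with constants independent of $n$. Nevertheless, with probability $1-O(n^{-1/2})$, Median aggregation gives*
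$$|\theta_j^T-\theta^*|=|\theta_j^{T+1/2}-\theta^*|=1\qquad\text{for all }j\text{ and all }T\ge2+3\log_2n.$$

**Remark.** The proof is in Appendix B.3. At $T=\lceil2+3\log_2n\rceil$, constants uniform in $T$ would make (2) of order $n^{-1/2}$. The hidden constant must therefore be at least of order $\sqrt n\asymp2^{T/6}$. So exponential growth in $T$, as in (4), is unavoidable, although I do not claim that the base $K$ is optimal. The example also disproves the remark after Theorem 1 in [Li, 2024], according to which every sufficiently long run attains the statistical error.

## 5 Conclusion

The convergence theorems for SLBRN follow from two facts. The noiseless path contracts toward $\theta^*$, up to the bias of the penalty. Robust aggregation enlarges the mean-square distance from that path by at most a constant factor. The resulting guarantee concerns a fixed number of steps, and under the stated assumptions the Median guarantee does not extend to arbitrarily long runs. Such an extension would require further hypotheses, for example on the graph, or a change to the algorithm.

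## A Technical lemmas

**Lemma 1.** *For Median with $\alpha_j\le\frac12-\delta$, or Trimmed mean with $\alpha_j\le\beta_j\le\frac12-\delta$, every $c\in\mathbb R^p$ satisfies*
$$\|\mathcal A_j(x)-c\|^2\le\frac1{\delta m_j}\sum_{i\in\mathcal H_j}\|x_i-c\|^2 .$$

*Proof.* Both sides are sums over coordinates, and both rules commute with translations. So assume $p=1$ and $c=0$.

For Median, at least $m_j/2$ inputs have absolute value at least $|\mathcal A_j(x)|$. At least $\delta m_j$ of these are nonfaulty, which proves the bound.

For Trimmed mean, put $r=\beta_jm_j$. The $r$ inputs of largest absolute value can be taken from the two ends of the sorted list, so they are discarded. The retained squares therefore sum to at most the sum of the $m_j-r$ smallest squares. This is at most $\sum_{i\in\mathcal H_j}x_i^2$, since $|\mathcal H_j|\ge m_j-r$. Now apply Cauchy–Schwarz to the average of the $m_j-2r\ge2\delta m_j$ retained inputs. ∎

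**Lemma 2.** *Under Assumptions 1 and 2, define the deterministic path*
$$u^0=u^1=\theta^0,\qquad u^{t+1}=P\big(u^t-\nabla F(u^t)/\gamma\big)\quad(t\ge1).$$
*Then $\|u^{T+1}-\theta^*\|\le q^Tr_0+2\lambda\sqrt p/\lambda_F$ for all $T\ge0$.*

*Proof.* The map $\theta\mapsto\theta-\nabla F(\theta)/\gamma$ fixes $\theta^*$ and is $q$-Lipschitz. Indeed, for $F\in C^2$ its Jacobian is symmetric with spectrum in $[0,q]$, and the general case follows by mollifying $F$. The map $P$ is $1$-Lipschitz, as is the proximal map of every closed proper convex function [Rockafellar, 1976].

Comparing the minimizer $P(\theta^*)$ with the competitor $\theta^*$ gives
$$\tfrac\gamma2\|P(\theta^*)-\theta^*\|^2\le\lambda\big(\|\theta^*\|_1-\|P(\theta^*)\|_1\big)\le\lambda\sqrt p\,\|P(\theta^*)-\theta^*\|.$$
Hence $\|u^{t+1}-\theta^*\|\le q\|u^t-\theta^*\|+2\lambda\sqrt p/\gamma$ for $t\ge1$. Iterate, and use $\gamma(1-q)=\lambda_F$. ∎

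## B Proof of theorems

### B.1 Proof of Theorems 1 and 2

*Proof.* Expanding Assumption 4 at $s=0$ bounds the variance of each coordinate by $v^2$. So the variance bound holds in both theorems, with $V=v\sqrt p$ in the second.

For a family of random vectors, define the norm
$$[\![x]\!]=\max_{j\in\mathcal N}\big(\mathbb E\|x_j\|^2\big)^{1/2}.$$
The maximum is outside the expectation, which is why the size of the network will not enter. Put $\kappa=\delta^{-1/2}\ge1$. Taking expectations in Lemma 1 gives, for nonrandom $c$ and any attack,
$$[\![\mathcal A(x)-c]\!]\le\kappa\,[\![x-c]\!].\tag{6}$$

Let $\ell=L/\gamma$ and $\sigma=V/(\gamma\sqrt n)$. With $u^t$ as in Lemma 2, set
$$a_t=[\![\theta^t-u^t]\!],\qquad b_t=\gamma^{-1}[\![G^t-\nabla F(u^t)]\!],\qquad w_j^t=\nabla L_j(\theta_j^t)-\nabla F(u^t).$$

**Local gradients.** Since $u^t\in\Theta$ is nonrandom, $\nabla L_j(u^t)$ is a sample mean with expectation $\nabla F(u^t)$ and variance at most $V^2/n$. Since $\nabla L_j$ is $L$-Lipschitz, it follows that
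$$\gamma^{-1}[\![w^t]\!]\le\ell a_t+\sigma.\tag{7}$$
In particular, $a_0=0$ and $b_0\le\sigma$.

**Parameters.** Because $P$ is $1$-Lipschitz, and then by (6),
$$[\![\theta^{t+1/2}-u^{t+1}]\!]\le a_t+b_t,\qquad a_{t+1}\le\kappa(a_t+b_t).\tag{8}$$
For $t=0$, both left sides are zero.

**Trackers.** By (1),
$$g_j^{t+1}-\nabla F(u^{t+1})=\big(G_j^t-\nabla F(u^t)\big)+w_j^{t+1}-w_j^t .$$
So (6) and (7) give
$$b_{t+1}\le\kappa\,(b_t+\ell a_{t+1}+\ell a_t+2\sigma).\tag{9}$$

**Induction.** If $a_t+b_t\le K^t\sigma$, then (8) and (9) give
$$a_{t+1}+b_{t+1}\le\kappa(4+\ell\kappa+\ell)K^t\sigma\le\kappa^2(4+2\ell)K^t\sigma=K^{t+1}\sigma .$$
Thus $a_T+b_T\le K^T\sigma$ for all $T$. By (8), the variable $R_j^T=\|\widehat\theta_j^{\,T}-u^{T+1}\|$ has root mean square at most $\kappa K^T\sigma$. Lemma 2 and the triangle inequality now give (4).

To obtain (2)–(3), take $\chi=CL_Fp/(\lambda_F\sqrt n)$ and $\Delta_j=L_FR_j^T/2$. Markov's inequality gives $\Delta_j=O_p(V/\sqrt n)$, which is within (3) because $C_\delta\ge1$ and $S\ge1$. If $V=O(p)$, as in Theorem 2, then $\Delta_j$ can be absorbed into $\chi$, which gives (5). ∎

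### B.2 Proof of Proposition 1

*Proof.* Call $i\in\mathcal N$ *good* if
$$\sum_{t=1}^T\|\nabla L_i(u^t)-\nabla F(u^t)\|^2\le\frac{2TV^2}{\delta n},$$
and *bad* otherwise. Nodes are bad independently, each with probability at most $\delta/2$ by Markov's inequality.

An average of $h$ independent indicators exceeds its mean by $\varepsilon$ with probability at most $e^{-2h\varepsilon^2}$ [Hoeffding, 1963]. So the bad fraction of $\mathcal H_j$ exceeds $\delta/2+\varepsilon_j$ with probability at most $(1+nm_j\widehat LD)^{-2p}$. Outside the union of these events, Assumption 5 shows that bad and Byzantine nodes together form at most a fraction $\frac12-\frac\delta2$ of each $\mathcal N_j$, $j\in\mathcal N$.

Fix such an outcome and treat the bad nodes as Byzantine. Then (6)–(9) hold with $[\![x]\!]=\max_{i\text{ good}}\|x_i\|$, with $\delta/2$ in place of $\delta$, and with $\sigma\sqrt{2T/\delta}$ in place of $\sigma$. For $t\ge1$, the vectors $\theta_j^t$ and $G_j^t$ are outputs of the median, so Lemma 1 gives the same bounds for them at bad nodes. Hence, for all $j\in\mathcal N$,
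$$R_j^T\le\sqrt{2/\delta}\,(2K)^T\sigma\sqrt{2T/\delta}.$$

For the last assertion, put $A=n\widehat LD$. The hypothesis implies $Am\ge2$, and so
$$(1+Am_j)^2\ge2Am^{1+1/p}\ge m^{1/p}(1+Am).$$
Raise this to the power $-p$ and sum over $j$. ∎

### B.3 Proof of Theorem 3

*Proof.* Here $\theta^*=1$, $D=2$, $m_j=n+1$ and $\alpha_j=0$. For large $n$, the assumptions hold with $L=\widehat L=L_F=\lambda_F=V=v=1$, $S=2$ and $\delta=1/4$.

Let $\Pi$ be the projection onto $[0,2]$, so that $P(y)=\Pi(y-\lambda)$. Let $\bar Z_j$ be the sample mean at node $j$, and put $z_j^t=\theta_j^t-G_j^t-\lambda$. For $t\ge1$, we have $\theta_j^{t+1/2}=\Pi z_j^t$, and (1) becomes
$$z_j^1=\mathcal A_j(\bar Z)-\lambda,\qquad \theta_j^{t+1}=\mathcal A_j(\Pi z^t),\qquad z_j^{t+1}=\theta_j^{t+1}-\mathcal A_j(\theta^{t+1}-z^t).\tag{10}$$
Each node aggregates its own value and the $n$ values of the opposite side. Its median therefore lies between the two middle values of the opposite side.

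Say that $[a,b]\subset[0,2]$ *separates at time $t$* if $z^t\le a$ on one side of the graph and $z^t\ge b$ on the other.

**A gap appears.** The $2n$ means $\bar Z_j$ are independent $N(1,1/n)$ variables. With probability $1-O(n^{-1/2})$, the following all hold.

- Every $\bar Z_j-\lambda$ lies in $[0,2]$. This follows from the Gaussian tail bound.
- Any two means differ by at least $2n^{-3}$. Each difference has density at most $\sqrt n$, and there are at most $2n^2$ pairs.
- The interval between the two middle means of one side is disjoint from that of the other side. Otherwise the $n$ smallest means would include exactly $n/2$ from each side, an event of probability $\binom n{n/2}^2/\binom{2n}n=O(n^{-1/2})$.

By (10), an interval of length at least $2n^{-3}$ then separates at time $1$.

**The gap grows.** Suppose that $[a,b]$ separates at time $t$, with $z^t\le a$ on side $U$ and $z^t\ge b$ on side $W$. Put $d=b-a$. By (10), $\theta^{t+1}\ge b$ on $U$ and $\theta^{t+1}\le a$ on $W$. So $\theta^{t+1}-z^t$ is at least $d$ on $U$ and at most $-d$ on $W$. Its aggregate is then at most $-d$ on $U$ and at least $d$ on $W$. Therefore
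$$z^{t+1}\ge b+d\ \text{ on }U,\qquad z^{t+1}\le a-d\ \text{ on }W.$$
Thus $[a-d,b+d]\cap[0,2]$ separates at time $t+1$, and its length is at least $\min(2d,2)$.

It follows that $[0,2]$ separates at every time $t\ge1+3\log_2n$. At these times, $\theta^{t+1/2}$ equals $0$ on one side and $2$ on the other, and $\theta^{t+1}$ exchanges the two values. Both values are at distance $1$ from $\theta^*$. ∎
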